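# Optimal Individual Regret under Unknown Clusters in Multi-Agent Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform can serve a user better by borrowing data from similar users, but it must first discover who they are. We determine what this discovery costs each individual in the $N$-user linear bandit of Ghosh, Sankararaman and Ramchandran (2021). Suppose that a user has a unit preference vector in $\mathbb R^d$, that $m\le N/2$ users lie within distance $\epsilon\le1$ of it, and that the other users are arbitrary. For a fixed number of arms with contexts uniform on the sphere, her minimax regret over $T\ge d$ rounds has order

$$\sqrt d\left[\frac dm\log\Big(1+\frac{mT}{d^2}\Big)+\log\frac Nm+d\log\Big(1+\frac{\epsilon^2T}{d^2}\Big)\right],$$

or the single-user rate if that is smaller. One algorithm attains this rate for all users at once, without knowing $m$ or $\epsilon$. Thus the cost of finding one's cluster depends on neither the horizon, the separation, nor the number of clusters. The upper bound extends to general diverse contexts, and it unifies clustering and personalization, which Ghosh et al. left open. For exact clusters we also give a polynomial-time algorithm with a larger additive cost that is still free of the horizon and the separation.

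## 1 INTRODUCTION

A platform with many users has little data about each of them and a great deal about the population. Pooling feedback reduces variance, but pooling the wrong users introduces bias. A guarantee on total regret can hide this bias when it falls on a small group. We therefore ask for a guarantee that holds for every user.

Ghosh, Sankararaman and Ramchandran (2021), henceforth GSR, studied this question for $N$ users who are served simultaneously from a common set of $K$ random items. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$, and rewards are linear. Suppose that a fraction $p_i$ of the users share $\theta_i$, and that all others are at distance at least $\Delta_i\ge5(NT)^{-\alpha}$, where $\alpha<1/2$ is an input. Their main theorem bounds the regret of user $i$ by

$$\widetilde O\Big(2^{1/\sqrt{p_i}}+\frac d\rho(NT)^\alpha+\sqrt{\frac{dT}{\rho N}}\Big),\tag{1}$$

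where $\rho$ measures the diversity of the contexts. They give a separate algorithm for users close to the population average, and they ask how to combine the two models.

**Example Application:** On a news site, a few thousand readers may have nearly the same interests while millions of others have unrelated or partly overlapping ones. Nothing separates the small group from the rest. We would like each of its members to learn almost as fast as if the site had the membership list.

We show that this is possible and identify the optimal rate. For the contexts that GSR use in their experiments, the regret is logarithmic in $T$, and the coefficient of the logarithm falls in proportion to the size of the cluster.

## 2 MAIN CONTRIBUTIONS

### 2.1 Algorithmic: No Separation and No Tuning

**In the clustering framework**, we give Spectral Filtering of Linear Bandits (SFLB), which runs in polynomial time. For each user it discards dissimilar users by testing in subspaces of decreasing dimension, and then averages the rest.

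**In the personalization framework**, we allow every user to have her own unknown group of approximately similar users. Aggregated Multi-agent Linear Bandits (AMLB) competes with the best group for every user. It is minimax optimal, but takes exponential time.

Neither algorithm needs the cluster sizes, the separations, the number of clusters, or any parameter of the context distribution.

### 2.2 Theoretical: Matching Bounds for Each User

The table compares the guarantees for exact clusters, with $K$ fixed, $\|\theta_i\|=1$, and contexts uniform on the cube or the sphere.

| Result | Condition | Regret of user $i$ |
|---|---|---|
| GSR, Theorem 1 | $\Delta_i\ge5(NT)^{-\alpha}$ | $\widetilde O\big(d\sqrt{T/N}+d^2(NT)^\alpha+2^{1/\sqrt{p_i}}\big)$ |
| Theorem 1 (polynomial time) | $p_iN\ge d$ | $\sqrt d\cdot O\big(\frac{d}{p_iN}\log T+\mathrm{polylog}(dN)/\sqrt{p_i}\big)$ |
| Theorem 2 | none | $\sqrt d\cdot O\big(\frac{d}{p_iN}\log(1+\frac{p_iNT}{d^2})+\log\frac e{p_i}\big)$ |

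Our main result is Theorem 2 together with its matching lower bound, Theorem 3. They determine the joint dependence on the horizon, dimension, population size, group size, group radius and $\|\theta_i\|$, with no logarithmic gap. For general contexts, where logarithmic regret may be impossible, Theorem 1 still improves on (1).

The analysis never requires the clusters to be recovered. For SFLB, we show that bias arises only at scales where a user's neighborhood shrinks, so that its sum over scales telescopes. For AMLB, we first bound the total estimation error of every subset of users, and then convert this into a bound for each individual.

## 3 RELATED WORK

Online clustering of bandits was introduced by Gentile et al. (2014). Li et al. (2025) weaken its context assumptions. For $L$ clusters with known gap $\Delta$, their total regret over $T'$ arrivals is $\widetilde O(Nd/(\rho\Delta^2)+d\sqrt{LT'})$. Do et al. (2023) bound group regret under a known level of heterogeneity. Ma et al. (2026) study collaborative personalization under separation conditions.

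For one user, logarithmic or polylogarithmic regret under stochastic contexts appears in Goldenshluger and Zeevi (2013), Bastani et al. (2021), Ghosh and Sankararaman (2022), and Kim and Oh (2024). From this literature we take the principle that diverse contexts make greedy play informative, and that a margin makes its regret quadratic in the estimation error. Xu and Bastani (2021) obtain polylogarithmic regret for tasks that differ sparsely from a common vector. We know of no earlier tight logarithmic bound for individual users in unknown, unseparated groups.

The closest precursor of AMLB is Christiano (2016). He uses specialists (Freund et al., 1997) indexed by subsets of users; see also Koolen et al. (2012). With $M$ experts and full information, the regret averaged over a group of $m$ users is essentially $\sqrt{T(m^{-1}\log M+\log(eN/m))}$. We borrow the subset construction, which is the source of our term $\log(eN/m)$. Our second layer is related to the delegation idea of Awerbuch and Kleinberg (2008), and our priors are two-part codes in the style of Barron and Cover (1991).

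SFLB draws on testing followed by averaging (Blanchard et al., 2024), spectral projection (Vempala and Wang, 2004), and dimension halving (Lai et al., 2016). Even et al. (2024) give evidence that efficient clustering needs more signal than inefficient clustering. Our lower bound applies Assouad's method at several scales.

## 4 PROBLEM SETUP

**Users and Arms:** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. In round $t$, the center sees contexts $\beta_{1,t},\dots,\beta_{K,t}\in\mathbb B$, common to all users. It chooses an arm $B_{i,t}$ for every user $i\in[N]$ and observes
$$y_{i,t}=\langle\beta_{B_{i,t},t},\theta_i\rangle+\xi_{i,t}.$$

**User heterogeneity:** The vectors $\theta_1,\dots,\theta_N\in\mathbb B$ are fixed and arbitrary.

**Stochastic Assumptions:** A random vector $\zeta$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The noises are $1$-sub-Gaussian. The noises and the context sets of different rounds are mutually independent.

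Let $X_t(v)$ be the context of round $t$ that maximizes $\langle\cdot,v\rangle$, with ties broken by index. We assume that for some unknown $\rho>0$,

$$\mathbb E[X_t(v)X_t(v)^\top]\succeq\rho I\qquad\text{for all }v,t.\tag{2}$$

GSR assume a covariance bound $\rho_{\min}$ for each arm, and add a variance condition in order to transfer it to the played arms. We assume the transferred bound directly, for greedy play only, and write $\rho$ for $\rho_{\min}$ when quoting them.

We call the contexts *uniform* if $d\ge2$ and they are i.i.d. uniform on the unit sphere or on the cube $[-d^{-1/2},d^{-1/2}]^d$.

**Performance Metric:** All our bounds concern the expected regret
$$R_i(T)=\mathbb E\sum_{t\le T}\langle X_t(\theta_i)-\beta_{B_{i,t},t},\theta_i\rangle.$$
Write $r_t(v,\theta)=\mathbb E\langle X_t(\theta)-X_t(v),\theta\rangle$, and define
$$w=\sup_{t,\ \|z\|=1}\mathbb E\max_k\langle\beta_{k,t},z\rangle\le1,\qquad \kappa_i=\sup_{t,\ v\ne\theta_i}\frac{r_t(v,\theta_i)}{\|v-\theta_i\|^2}.$$
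The quantity $\kappa_i$ plays the role of a margin constant. We allow $\kappa_i=\infty$, in which case the bounds containing it are void.

Throughout,
$$n=\lceil T/d\rceil,\qquad \ell=\log(2dN),\qquad \Lambda(x)=d\log(1+x/d).$$
The function $\Lambda$ is concave and satisfies $\Lambda(x)\le\min\{x,\sqrt{dx}\}$. Constants $c,C$ are absolute, while $c_K,C_K$ and the constants in $\asymp_K$ depend only on $K$. We write $\mathrm{proj}$ for projection onto $\mathbb B$.

**Blocks and Reports:** Both algorithms work in blocks of rounds. Before block $b$, the center computes vectors $v_{j,b}\in\mathbb B$ from earlier reports. User $j$ plays $X_t(v_{j,b})$ throughout the block. The block ends as soon as
$$V_{j,b}:=\sum_{t\text{ in block }b}X_t(v_{j,b})X_t(v_{j,b})^\top\succeq I\qquad\text{for every }j.$$
The *report* of user $j$ is then the least squares estimate
$$Z_{j,b}=V_{j,b}^{-1}\sum_{t\text{ in block }b}X_t(v_{j,b})\,y_{j,t}.$$
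Let $\tau$ be the supremum of the expected block length over starting rounds and choices of vectors. For the analysis, let play continue beyond round $T$, and put
$$\mathcal E_i=\sum_{b\le n}\mathbb E\|v_{i,b}-\theta_i\|^2.$$

**Lemma 1.** *Order the reports by block, and by user within a block.*

*(a) Given all contexts and all preceding reports, $Z_{j,b}-\theta_j$ is $1$-sub-Gaussian.*

*(b) We have $r_t(v,\theta)\le2w\|v-\theta\|$ and $R_i(T)\le\min\{\kappa_i\tau\mathcal E_i,\ 2w\sqrt{\tau T\mathcal E_i}\}$.*

*(c) We have $\tau\le C\ell/\rho$.*

*(d) Uniform contexts satisfy (2) with $\rho=c_K/d$. Moreover, $w\le\sqrt{K/d}$, $\tau\le C_Kd$, and $\kappa_i\le C_K/(\sqrt d\,\|\theta_i\|)$.*

All proofs are in the Supplementary Material.

## 5 CLUSTERING FRAMEWORK

Let $m_i=p_iN$ be the number of users whose vector equals $\theta_i$. Let $\Delta_i$ be the distance from $\theta_i$ to the nearest different vector, with $\Delta_i=\infty$ if there is none. The remaining users need not form clusters.

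**Learning Algorithm:** SFLB runs in phases of doubling length. The first half of a phase selects collaborators for each user, and the second half supplies fresh data to average. Let $H=\lfloor\log_2d\rfloor+1$, and let $A$ be the absolute constant fixed in Appendix B.

> **Algorithm 1: SFLB.** Start with $v_i=0$ for all $i$. For phases $s=1,2,4,\dots$:
>
> 1. Play $8Hs$ blocks with the current vectors.
> 2. Divide the first half into $4H$ consecutive windows of $s$ blocks. For window $r$, put $Y_j^{(r)}=s^{-1/2}\sum_{b\in\text{window }r}Z_{j,b}$.
> 3. For each $i$, let $P=\mathrm{FILTER}(i)$. Average $Z_{j,b}$ over $j\in P$ and the blocks $b$ of the second half. Replace $v_i$ by the projection of this average onto $\mathbb B$.

> **Algorithm 2: FILTER$(i)$.** Set $P_0=[N]$ and $U_1=\mathbb R^d$. For $h=1,\dots,H$, let $\Pi_h$ project onto $U_h$, and put $d_h=\dim U_h$ and $\lambda_h=A\ell\sqrt{d_h}$.
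>
> 1. *Test.* With $(Y,Y')=(Y^{(4h-3)},Y^{(4h-2)})$, set
> $$P_h=\{j\in P_{h-1}:\langle\Pi_h(Y_j-Y_i),Y'_j-Y'_i\rangle\le\lambda_h\}.$$
> 2. *Halve.* With $(Y,Y')=(Y^{(4h-1)},Y^{(4h)})$ and bars denoting averages over $P_h$, let $\widehat M_h$ be the symmetric part of
> $$\sum_{j\in P_h}\Pi_h(Y_j-\bar Y)(Y'_j-\bar Y')^\top\Pi_h,$$
> viewed as an operator on $U_h$. Let $U_{h+1}$ be spanned by its top $\lfloor d_h/2\rfloor$ eigenvectors.
>
> Return $P_H$, which always contains $i$.

Tests become more accurate as the dimension falls. A direction is dropped only when the surviving users vary little along it, which limits the bias it can contribute.

### 5.1 Regret guarantee of SFLB

Define
$$\Gamma_i=\min\Big\{\sqrt d,\ \sqrt{\frac N{m_i}}+\frac{\sqrt{dN}+d}{m_i}\Big\}.$$
In particular, $\Gamma_i\le3/\sqrt{p_i}$ when $m_i\ge d$.

**Lemma 2.** *Let $\hat v_s$ be the vector computed for user $i$ at the end of phase $s$. There are deterministic numbers $a_s\in[0,2]$ such that*
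$$s\,\mathbb E\|\hat v_s-\theta_i\|^2\le C\Big(\frac d{Hm_i}+\ell\,\Gamma_ia_s\Big),\qquad\sum_sa_s\le C\ell\log\frac1{p_i},$$
*and $a_s=0$ whenever $s>C\ell\sqrt d/\Delta_i^2$.*

**Theorem 1.** *For every population, user $i$ and horizon $T$, SFLB satisfies both*

$$R_i(T)\le C\kappa_i\tau\Big[\frac d{p_iN}\log(2n)+\ell+\ell^3\,\Gamma_i\log\frac1{p_i}\Big]\tag{3}$$

*and*

$$R_i(T)\le Cw\Big[\sqrt{\frac{\tau dT}{p_iN}}+\tau\ell+\ell^2\sqrt{\Gamma_i}\,\min\Big\{\sqrt{\tau T},\ \frac{\tau d^{1/4}}{\Delta_i}\Big\}\Big].\tag{4}$$

**Remark 1.** Only the first term of (3) depends on $T$, and no term depends on $\Delta_i$. For uniform contexts, the prefactor is at most $C_K\sqrt d/\|\theta_i\|$.

**Remark 2 (Comparison for separated clusters).** Bound (4) needs only assumption (2). By Lemma 1(c), it gives
$$R_i(T)=\widetilde O\Big(\sqrt{\frac{dT}{\rho p_iN}}+\frac1\rho+\frac{\sqrt d}{\rho\Delta_i}\Big).$$
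The first term matches (1), whose logarithms absorb $1/\sqrt{p_i}$ whenever $2^{1/\sqrt{p_i}}\le T$. The exponential term and the input $\alpha$ are gone. The separation term is smaller by a factor $\sqrt d$ than it is for the best $\alpha$ in (1). If all users are identical, it vanishes.

**Remark 3 (Comparison for inseparable clusters).** For $\Delta_i<5(NT)^{-\alpha}$ and $L$ clusters, Theorem 2 of GSR replaces the middle term of (1) by $LT/(NT)^\alpha$. That statement needs a correction: Appendix D gives four nearly balanced inseparable clusters that force regret $\Omega(\sqrt T)$ however large $N$ is. Their proof contains the exploration cost $(d/\rho)(NT)^\alpha$ but drops it. Once it is restored, their bound is at least of order $\sqrt{dT/\rho}$ for every $\alpha$. Up to logarithms, (4) replaces this $d$ by $d/m_i+\Gamma_i$, and Theorem 2 below replaces it by $d/m_i+1$.

## 6 PERSONALIZATION

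We now let a user benefit from any set of users who are close to her on average. Write $\bar\theta=N^{-1}\sum_j\theta_j$.

**Definition 1 (Complexity of a user).** For nonempty $S\subseteq[N]$, let $\epsilon_i(S)^2=|S|^{-1}\sum_{j\in S}\|\theta_j-\theta_i\|^2$. Put
$$\Psi(m,\epsilon,\gamma)=\frac{\Lambda(mn\gamma^2)}m+\log\frac{eN}m+\Lambda(n\epsilon^2),$$
$$\mathcal C_i=\min\Big\{\min_S\Psi\big(|S|,\epsilon_i(S),\|\theta_i\|\big),\ \ \Psi\big(N,\|\theta_i-\bar\theta\|,1\big),\ \ 1+\Lambda(n\|\theta_i\|^2)\Big\}.$$

The terms of $\Psi$ are the costs of learning the group's vector, finding the group, and learning a personal correction. The alternatives in $\mathcal C_i$ correspond to using a group, using the population average, and learning alone.

### 6.1 The AMLB Algorithm

AMLB uses the following standard rule twice.

> **Algorithm 3: AGGREGATE.** There are finitely many specialists $a$, with positive initial weights $\pi(a)$ summing to at most one. At each step:
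>
> 1. A nonempty set of specialists is awake, and each proposes a vector $f(a)\in\mathbb B$.
> 2. Output the weighted mean $\hat f$ of these proposals, and observe a report $Z$.
> 3. Multiply the weight of each awake $a$ by $\exp\big((\|Z-\hat f\|^2-\|Z-f(a)\|^2)/18\big)$.

For $u\ge1$, define a finitely supported measure $\nu_u$ of mass at most one as follows. Put $\delta=\sqrt{d/u}$ and give mass $1/2$ to the origin. For each $k\ge1$ with $2^{k-1}\delta<2$, spread mass $2^{-k-1}$ evenly over a $\delta$-net of the ball of radius $2^k\delta$. By the volume bound, we can choose this net with at most $5^{kd}$ points.

> **Algorithm 4: AMLB** (input: $T$).
>
> **Group learning.** Run one copy of AGGREGATE over all reports, in the order of Lemma 1. Its specialists are the triples $(S,\mu,(g_j)_{j\in S})$, with $S$ nonempty and weights
> $$2^{-|S|}\binom N{|S|}^{-1}\nu_{|S|n}(\mu)\prod_{j\in S}\nu_n(g_j).$$
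> Such a specialist is awake for $Z_{j,b}$ exactly when $j\in S$, and proposes $\mathrm{proj}(\mu+g_j)$. Call the output at this step $u_{j,b}$.
>
> Add two sources: $u_{0,b}=0$, and $u_{N+1,b}$, the projected average of all reports of blocks $1,\dots,b$. Set $u_{j,0}=0$ for all $j$.
>
> **Personal learning.** Each user $i$ runs a copy of AGGREGATE on her own reports. Its specialists are the pairs $(j,g)$, with weights $q_j\nu_n(g)$, where $q_0=q_{N+1}=1/3$ and $q_j=1/(3N)$ for $j\in[N]$. They are always awake. In block $b$, specialist $(j,g)$ proposes $\mathrm{proj}(u_{j,b-1}+g)$, and the output is $v_{i,b}$.

The group layer is accurate on average over every subset of users, although it may be inaccurate for a particular member. The personal layer lets that member compete with the average of her peers. The delay of one block ensures that all its inputs are available before play.

### 6.2 Regret Guarantee for AMLB

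**Theorem 2.** *For every population and every user $i$, AMLB satisfies $\mathcal E_i\le C\,\mathcal C_i$. Consequently,*
$$R_i(T)\le C\min\big\{\kappa_i\tau\,\mathcal C_i,\ w\sqrt{\tau T\,\mathcal C_i}\big\}.$$
*For uniform contexts, $R_i(T)\le C_K\sqrt d\,\mathcal C_i/\|\theta_i\|$.*

**Remark 4 (Closeness to the average).** For cube contexts and $\epsilon_i=\|\theta_i-\bar\theta\|$, GSR state the bound $\widetilde O(\epsilon_i\sqrt{dT}+T^{1/4}d^{3/2}/\sqrt N)$. When $K$ is fixed and $\|\theta_i\|$ has constant order, Theorem 2 gives
$$O\Big(d^{3/2}\log\big(1+\tfrac{n\epsilon_i^2}d\big)+\tfrac{d^{3/2}}N\log\big(1+\tfrac{Nn}d\big)+\sqrt d\Big).$$
For $T\ge d$, the first term is always $O(\epsilon_i\sqrt{dT})$, and it grows only logarithmically in $T$.

**Remark 5 (Mixture populations).** Suppose the vectors are drawn independently from a mixture on $\mathbb B$, such as a mixture of truncated Gaussians. Condition on $\theta_i$ and on the component labels. If user $i$'s component has $m$ members, mean $\mu$ and total variance $\sigma^2$, concavity of $\Lambda$ gives
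$$\mathbb E\,\mathcal C_i\le\Psi\big(m,\sqrt{\|\theta_i-\mu\|^2+\sigma^2},\|\theta_i\|\big).$$
The components may overlap. This is the combined framework that GSR ask about in their conclusion.

We now show that all three terms of $\Psi$ are necessary. Let $\mathcal P(m,\epsilon,\gamma)$ consist of the populations in which $\|\theta_1\|=\gamma$ and at least $m$ users, including user 1, lie within distance $\epsilon$ of $\theta_1$.

**Theorem 3 (Minimax regret).** *Let $d,K\ge2$, let the contexts be uniform on the sphere, and let the noise be standard Gaussian. For all $1\le m\le N/2$, $0<\gamma\le1$, $0\le\epsilon\le\gamma$ and $T\ge d/\gamma^2$,*
$$\inf_{\text{algorithms}}\ \sup_{\mathcal P(m,\epsilon,\gamma)}R_1(T)\ \asymp_K\ \frac{\sqrt d}\gamma\,\min\big\{\Psi(m,\epsilon,\gamma),\ \Lambda(n\gamma^2)\big\}.$$
*The infimum includes algorithms that know $m,\epsilon,\gamma$ and disregard the regret of the other users. AMLB attains the rate without this knowledge.*

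**Remark 6.** The lower bound for the first term of $\Psi$ holds even if the cluster is revealed. For exact clusters, the optimal regret is therefore, up to constants, the regret with known membership plus $(\sqrt d/\gamma)\log(N/m)$, capped by the single-user rate.

Taking the worst norm gives the square-root rate, again without extra logarithms.

**Corollary 1.** *With contexts and noise as in Theorem 3, let $m\le N/2$ and $T\ge d^2$. Over all populations in which at least $m$ users share $\theta_1$, the minimax regret of user 1 is*
$$\asymp_K\sqrt{T\min\{d,\ d/m+\log(eN/m)\}},$$
*and AMLB attains it.*

## 7 CONCLUSION

For spherical contexts and a fixed number of arms, we have determined the individual minimax regret with an unknown approximate cluster. The cost of finding the cluster is additive and logarithmic in its inverse frequency. In polynomial time we obtain a larger additive cost, and only for exact clusters. We have not shown that this loss is necessary. The sharp dependence on $K$ also remains open.

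---

# Supplementary Material

## A Proof of Lemma 1

**(a)** Condition on all contexts. The vectors used in block $b$, and the interval of rounds that it occupies, are then determined by the noise preceding the block. The earlier reports do not involve user $j$'s noise in this interval. Those noise variables therefore remain independent and $1$-sub-Gaussian under the conditioning. Now
$$\langle u,Z_{j,b}-\theta_j\rangle=\sum_t\langle V_{j,b}^{-1}u,X_t(v_{j,b})\rangle\,\xi_{j,t},$$
and the squared coefficients sum to $u^\top V_{j,b}^{-1}u\le\|u\|^2$.

**(b)** By the definition of greedy play,

$$0\le\langle X_t(\theta)-X_t(v),\theta\rangle\le\langle X_t(\theta)-X_t(v),\theta-v\rangle.\tag{5}$$

Taking expectations gives $r_t(v,\theta)\le2w\|v-\theta\|$.

Let $b(t)$ be the block containing round $t$. The vector $v_{i,b(t)}$ is determined before round $t$, so $R_i(T)=\sum_{t\le T}\mathbb E\,r_t(v_{i,b(t)},\theta_i)$. Taking traces shows that each block has at least $d$ rounds, so $b(T)\le n$. Given the history at its start, a block has expected length at most $\tau$. Hence
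$$\sum_{t\le T}\mathbb E\|v_{i,b(t)}-\theta_i\|^2\le\tau\mathcal E_i.$$
The first regret bound follows from the definition of $\kappa_i$, and the second from Cauchy–Schwarz.

**(c)** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most one and expected sum at least $\mu I$, then their sum is at least $\mu I/2$ with probability at least $1-de^{-\mu/8}$.

Apply this to $\lceil8\ell/\rho\rceil$ rounds and take a union bound over users. With probability at least $1/2$, these rounds alone give every user a design matrix at least $I$. Disjoint intervals are independent, so $\tau\le2\lceil8\ell/\rho\rceil$.

**(d)** For unit $z$, both laws satisfy $\mathbb E\langle z,\beta\rangle^2\le1/d$. This gives $w\le\sqrt{K/d}$.

The density of $\sqrt d\langle z,\beta\rangle$ is at most $C$ on $[-1,1]$. This follows from the explicit density for the sphere, and from log-concavity for the cube. Consequently, the event
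$$\mathcal A_z=\big\{\min_k|\langle z,\beta_k\rangle|\ge c/(K\sqrt d)\big\}$$
has probability at least $1/2$. This proves (2) with $\rho=c_K/d$.

The events $\mathcal A_z$ are fixed Boolean combinations of $2K$ linear threshold conditions, so their VC dimension is at most $C_Kd$. For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies over $s$ samples is at most $C\sqrt{V/s}$ (Vershynin, 2018, Theorem 8.3.23). Take $s=\lceil C_Kd\rceil$ with $C_K$ large. With probability at least $1/2$, every $\mathcal A_z$ then occurs in at least $s/4$ of the $s$ rounds. In that case every choice of arms has design matrix at least $sc^2I/(4K^2d)\succeq I$. Thus $\tau\le2s$.

It remains to bound $\kappa_i$. Let $\theta\ne0$. On the sphere, rotational invariance gives $\mathbb EX_t(v)=wv/\|v\|$ for $v\ne0$. If $\varphi$ is the angle between $v$ and $\theta$, then
$$r_t(v,\theta)=w\|\theta\|(1-\cos\varphi)\le2w\|v-\theta\|^2/\|\theta\|.$$
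Indeed, $\|v-\theta\|\ge\|\theta\|\sin\varphi$ for acute $\varphi$, and $\|v-\theta\|\ge\|\theta\|$ otherwise. For $v=0$ the regret is $w\|\theta\|$, and the same bound holds.

For the cube, put $D=\beta_1-\beta_2$. Inequality (5) gives
$$r_t(v,\theta)\le K^2\,\mathbb E\Big[|\langle D,\theta\rangle|\,\mathbf 1\{|\langle D,\theta\rangle|\le|\langle D,\theta-v\rangle|\}\Big].$$
Project $\sqrt{3d/2}\,D$ onto a plane containing $\theta$ and $v$, with first axis along $\theta$. The projection is isotropic and log-concave. Every such planar density is at most $Ce^{-c\|x\|}$ (see Fresen, 2013). With $a=\|v-\theta\|/\|\theta\|$, polar coordinates give
$$r_t(v,\theta)\le\frac{C_K\|\theta\|}{\sqrt d}\int_{\mathbb R^2}|x_1|\,\mathbf 1\{|x_1|\le a\|x\|\}\,e^{-c\|x\|}\,dx\le\frac{C_K\|\theta\|a^2}{\sqrt d}.\qquad\blacksquare$$

## B Analysis of SFLB

One concentration bound handles both steps of FILTER.

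**Lemma 3.** *Let $F$ be a fixed $q\times k$ matrix. Let $G$ be a random matrix of the same size that is $\sqrt2$-sub-Gaussian as a vector, and let $G'$ have this property conditionally on $G$. There is an absolute constant $C_0$ such that, for $x\ge1$, with probability at least $1-4e^{-x}$, every unit $z$ satisfies*
$$\big|\langle(F+G)z,(F+G')z\rangle-\|Fz\|^2\big|\le\tfrac12\|Fz\|^2+C_0x(\sqrt{qk}+k).$$

*Proof.* For a fixed orthogonal projection $\Pi$ of rank $r$, a union bound over $1/4$-nets of sizes at most $9^r$ and $9^k$ gives $\|\Pi G\|\le C\sqrt{r+k+x}$ with probability at least $1-e^{-x}$.

Let $\Pi_F$ and $\Pi_G$ project onto the column spaces of $F$ and $G$. Both have rank at most $k$. Apply the preceding bound four times, conditionally on $G$ when $G'$ is involved. This gives
$$\|\Pi_FG\|,\ \|\Pi_FG'\|,\ \|\Pi_GG'\|\le C\sqrt{kx},\qquad\|G\|\le C\sqrt{(q+k)x}.$$
The difference in the lemma equals $\langle Fz,\Pi_F(G+G')z\rangle+\langle Gz,\Pi_GG'z\rangle$. Bound the first term using $ab\le(a^2+b^2)/2$, and the second by the product of the norms. ∎

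Fix $A=10C_0+3$ and $x_0=5\ell$. Then $\lambda_h\ge\frac32+2C_0x_0\sqrt{d_h}$.

### Proof of Lemma 2

Fix $i$ and a phase $s$, and write $m=m_i$ and $P=P_H$. Put
$$\phi_j=\sqrt s\,\theta_j,\qquad S=\{j:\|\phi_j-\phi_i\|\le1\}.$$
Then $|S|\ge m$. For a set $Q$ of users, $\bar\phi_Q$ denotes the average of $\phi_j$ over $Q$. By Lemma 1(a), the array $(Y^{(r)}_j-\phi_j)_j$ is $1$-sub-Gaussian given the contexts and the reports preceding window $r$.

**The good event.** At stage $h$, apply Lemma 3 with $x=x_0$ to each test, using $(q,k)=(d_h,1)$. Apply it also to the halving step, using $(q,k)=(|P_h|,d_h)$. In each application, the sets and subspaces involved are fixed before the two windows used. Let $\mathcal B$ be the event that some application fails. Then
$$\mathbb P(\mathcal B)\le4H(N+1)(2dN)^{-5}\le1/N.$$

Outside $\mathcal B$, the choice of $\lambda_h$ ensures that

$$S\subseteq P_h,\qquad\|\Pi_h(\phi_j-\phi_i)\|^2\le4\lambda_h\quad\text{for all }j\in P_h.\tag{6}$$

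Let $M_h=\sum_{j\in P_h}\Pi_h(\phi_j-\bar\phi_{P_h})(\phi_j-\bar\phi_{P_h})^\top\Pi_h$ and $D_h=C_0x_0(\sqrt{Nd_h}+d_h)$. Outside $\mathcal B$ we also have, on $U_h$,
$$\tfrac12M_h-D_hI\preceq\widehat M_h\preceq\tfrac32M_h+D_hI.$$

**Variation in the discarded directions.** Let $W_h$ be the orthogonal complement of $U_{h+1}$ in $U_h$, and let $z\in W_h$ be a unit vector. Then $z^\top\widehat M_hz$ is at most the $(\lfloor d_h/2\rfloor+1)$-th largest eigenvalue of $\widehat M_h$. That eigenvalue is at most $3\operatorname{tr}(M_h)/d_h+D_h$. By (6), $\operatorname{tr}(M_h)\le4N\lambda_h$. Therefore

$$z^\top M_hz\le\sigma_h:=\frac{24N\lambda_h}{d_h}+4D_h\le C\ell\Big(\frac N{\sqrt{d_h}}+\sqrt{Nd_h}+d_h\Big).\tag{7}$$

**Bias on the good event.** Let $f=1-|S|/|P|$. We claim that

$$\|\bar\phi_P-\bar\phi_S\|^2\le Cf\ell\,\Gamma_i.\tag{8}$$

This is trivial if $f=0$. Otherwise put $y=\bar\phi_{P\setminus S}-\bar\phi_S$, so that $\bar\phi_P-\bar\phi_S=fy$. For unit $z\in W_h$,
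$$|S|f\langle z,y\rangle^2\le\sum_{j\in P}\langle z,\phi_j-\bar\phi_P\rangle^2\le z^\top M_hz\le\sigma_h.$$
The first inequality keeps only the variation between the groups $S$ and $P\setminus S$. The second uses $P\subseteq P_h$. Thus the component of $fy$ in $W_h$ has squared norm at most $f\sigma_h/m$. By (6), its component in $U_h$ has squared norm at most $16f\lambda_h$. For every $h\le H$, orthogonal decomposition gives
$$\|fy\|^2\le f\Big(16\lambda_h+\frac1m\sum_{h'<h}\sigma_{h'}\Big).$$

Taking $h=1$ bounds the bracket by $C\ell\sqrt d$. Alternatively, take the first $h$ with $d_h\le N/m$, which exists because $d_H=1$. The dimensions at least halve at each stage, so summing (7) bounds the bracket by
$$C\ell\Big(\sqrt{N/m}+\frac{\sqrt{dN}+d}m\Big).$$
This proves (8).

**Summing over scales.** Define
$$\mathcal N(x)=\#\{j:\|\theta_j-\theta_i\|^2\le x\}\in[m,N],\qquad J=\lceil\log_2(4\lambda_1)\rceil\le C\ell.$$
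By (6) with $h=1$, outside $\mathcal B$ we have
$$f\le f_s:=\min\Big\{1,\ \log\frac{\mathcal N(2^J/s)}{\mathcal N(1/s)}\Big\}.$$
Each dyadic increment of $\log\mathcal N$ occurs in at most $J$ of these logarithms. Hence $\sum_sf_s\le J\log(N/m)$.

The bias within $S$ satisfies
$$\|\bar\phi_S-\phi_i\|^2\le g_s:=\frac1{|S|}\sum_{j\in S}s\|\theta_j-\theta_i\|^2\le1.$$
Rank the users by distance from $\theta_i$. The first $m$ contribute zero to $g_s$. If the user $j$ of rank $r>m$ belongs to $S$, then $|S|\ge r$. Moreover, the values $s\|\theta_j-\theta_i\|^2$ that are at most one sum to at most two over dyadic $s$. Thus
$$\sum_sg_s\le\sum_{r=m+1}^N\frac2r\le2\log(N/m).$$

Set $a_s=f_s+g_s$. These numbers have the required sum, and they vanish when $2^J/s<\Delta_i^2$. Note that $2^J\le8A\ell\sqrt d$. Since $\ell\Gamma_i\ge\log2$, outside $\mathcal B$ we obtain
$$\|\bar\phi_P-\phi_i\|^2\le C\ell\,\Gamma_ia_s.$$

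**The bad event.** Let $\alpha_j=\|\phi_j-\phi_i\|^2$. If $\alpha_j>4\lambda_1$, apply Lemma 3 to the first test of $j$ with $x=\alpha_j/(8C_0\sqrt d)\ge x_0$. With probability at least $1-4e^{-x}$, its statistic is at least $\alpha_j/4>\lambda_1$. Therefore
$$\alpha_j\,\mathbb P(j\in P_1)\le32C_0\sqrt d\,x_0e^{-x_0}.$$
We always have $\|\bar\phi_P-\phi_i\|^2\le\max_{j\in P_1}\alpha_j$. Using $H\le d$ and $\ell\le2dN$, we get
$$\mathbb E\big[\mathbf 1_{\mathcal B}\|\bar\phi_P-\phi_i\|^2\big]\le4\lambda_1\mathbb P(\mathcal B)+CN\ell\sqrt d\,(2dN)^{-5}\le\frac{Cd}{HN}.$$

**Variance.** The set $P$ is determined by the first half of the phase. Conditionally on that half, the noise in the final average has mean zero and expected squared norm at most $d/(4Hs|P|)$. Also, $\mathbb E[1/|P|]\le1/m+\mathbb P(\mathcal B)\le2/m$. Projection onto $\mathbb B$ cannot increase the error, so
$$s\,\mathbb E\|\hat v_s-\theta_i\|^2\le\mathbb E\|\bar\phi_P-\phi_i\|^2+\frac d{2Hm}.$$
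The two bias bounds complete the proof. ∎

### Proof of Theorem 1

The first phase contributes at most $8H$ to $\mathcal E_i$, and $\hat v_s$ is used for $16Hs$ blocks. Lemma 2 gives
$$\mathcal E_i\le8H+C\sum_{\text{dyadic }s\le n}\Big(\frac d{m_i}+H\ell\,\Gamma_ia_s\Big).$$
Since $H\le C\ell$, Lemma 1(b) yields (3).

For (4), the first phase costs at most $16wH\tau$. Given the history at the start of phase $2s$, the expected number of its rounds within the horizon is at most $\min\{T,16H\tau s\}$. By Lemmas 1(b) and 2, that phase costs at most
$$Cw\,\frac{\min\{T,H\tau s\}}{\sqrt s}\Big(\sqrt{\frac d{Hm_i}}+\sqrt{\ell\,\Gamma_i}\;\mathbf 1\{s\le s_*\}\Big),\qquad s_*=\frac{C\ell\sqrt d}{\Delta_i^2}.$$
The factors $\min\{T,H\tau s\}/\sqrt s$ sum to at most $C\sqrt{H\tau T}$ over all dyadic $s$. Over $s\le s_*$, they also sum to at most $CH\tau\sqrt{s_*}$. Substitution gives (4). ∎

## C Proof of Theorem 2

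The next lemma is the usual guarantee for specialists, adapted to sub-Gaussian vector observations.

**Lemma 4.** *Run AGGREGATE for finitely many steps on reports $Z_r=\vartheta_r+\zeta_r$. Suppose that the vectors $\vartheta_r\in\mathbb B$ and the awake sets are deterministic, that the proposals are predictable, and that each $\zeta_r$ is conditionally $1$-sub-Gaussian. For every fixed distribution $Q$ on specialists,*
$$\sum_aQ(a)\sum_{r:\,a\text{ awake}}\mathbb E\big[\|\hat f_r-\vartheta_r\|^2-\|f_r(a)-\vartheta_r\|^2\big]\le18\sum_aQ(a)\log\frac{Q(a)}{\pi(a)}.$$

*Proof.* For an awake specialist, put $u=f_r(a)-\hat f_r$ and $x=\langle\vartheta_r-\hat f_r,u\rangle/9$. Then $|x|\le4/9$ and $x^2\le4\|u\|^2/81$. Its weight is multiplied by $\exp(x+\langle\zeta_r,u\rangle/9-\|u\|^2/18)$. The conditional expectation of this factor is at most
$$\exp\big(x-4\|u\|^2/81\big)\le e^{x-x^2}\le1+x.$$
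The weighted average of $x$ over the awake specialists is zero. Thus the total weight is a supermartingale, and its final value $W$ satisfies $\mathbb EW\le1$.

Let $G(a)$ be the sum of $\|Z_r-\hat f_r\|^2-\|Z_r-f_r(a)\|^2$ over the steps at which $a$ is awake. Then $W=\sum_a\pi(a)e^{G(a)/18}$, and Jensen's inequality gives
$$\sum_aQ(a)\Big(\frac{G(a)}{18}-\log\frac{Q(a)}{\pi(a)}\Big)\le\log W.$$
Take expectations. We have $\mathbb E\log W\le0$, and the terms linear in $\zeta_r$ have mean zero. ∎

**Lemma 5.** *For every $u\ge1$ and $\|x\|\le2$, there is a point $[x]_u$ such that*
$$u\|[x]_u-x\|^2+\log\frac1{\nu_u([x]_u)}\le C\big(1+\Lambda(u\|x\|^2)\big).$$

*Proof.* Let $\delta=\sqrt{d/u}$. If $\|x\|\le\delta$, take $[x]_u=0$ and use $\Lambda(y)\ge y\log2$ for $0\le y\le d$. Otherwise, take the nearest point of the net with index $k=\lceil\log_2(\|x\|/\delta)\rceil$. The left side is then at most $d+(k+1)\log2+kd\log5$, whereas
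$$\Lambda(u\|x\|^2)\ge d\log(1+4^{k-1})\ge kd\log2.\qquad\blacksquare$$

By Lemma 1(a), Lemma 4 applies to both layers of AMLB. Fix a user $i$.

**Group learning.** Fix $S\subseteq[N]$ of size $m\ge1$. Consider the specialist with this set, with $\mu=[\theta_i]_{mn}$, and with $g_j=[\theta_j-\theta_i]_n$. Its total squared error over $n$ blocks is at most
$$2mn\|\mu-\theta_i\|^2+2n\sum_{j\in S}\|g_j-(\theta_j-\theta_i)\|^2.$$
The logarithm of its inverse initial weight is at most
$$m\log\frac{2eN}m+\log\frac1{\nu_{mn}(\mu)}+\sum_{j\in S}\log\frac1{\nu_n(g_j)}.$$
Apply Lemma 4 with $Q$ concentrated on this specialist. Lemma 5 and concavity of $\Lambda$ give

$$\frac1m\sum_{j\in S}\sum_{b\le n}\mathbb E\|u_{j,b}-\theta_j\|^2\le C\,\Psi\big(m,\epsilon_i(S),\|\theta_i\|\big).\tag{9}$$

**Personal learning.** Put $\theta_0=0$ and $\theta_{N+1}=\bar\theta$. Let $J$ be a nonempty subset of $[N]$, or one of the sets $\{0\}$ and $\{N+1\}$. For $j\in J$, put $g'_j=[\theta_i-\theta_j]_n$. In block $b$, the squared error of specialist $(j,g'_j)$ is at most
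$$2\|u_{j,b-1}-\theta_j\|^2+2\|g'_j-(\theta_i-\theta_j)\|^2.$$
Apply Lemma 4 with $Q$ uniform on these specialists. Lemma 5 and $\|u_{j,0}-\theta_j\|\le1$ yield

$$\mathcal E_i\le18\log\frac1{\sum_{j\in J}q_j}+\frac C{|J|}\sum_{j\in J}\Big[1+\sum_{b\le n}\mathbb E\|u_{j,b}-\theta_j\|^2+\Lambda\big(n\|\theta_i-\theta_j\|^2\big)\Big].\tag{10}$$

**Total regret.** We use (10) in three ways.

- For $J=S$, inequality (9) and concavity give $\mathcal E_i\le C\Psi(|S|,\epsilon_i(S),\|\theta_i\|)$.
- For $J=\{0\}$, we get $\mathcal E_i\le C(1+\Lambda(n\|\theta_i\|^2))$.
- For $J=\{N+1\}$, Lemma 1(a) gives
$$\mathbb E\|u_{N+1,b}-\bar\theta\|^2\le\min\Big\{4,\frac d{Nb}\Big\}\le\frac{5d}{d+Nb}.$$
The sum over $b\le n$ is at most $5\Lambda(Nn)/N$. Hence $\mathcal E_i\le C\Psi(N,\|\theta_i-\bar\theta\|,1)$.

Together these show that $\mathcal E_i\le C\,\mathcal C_i$. Parts (b) and (d) of Lemma 1 give the regret bounds. ∎

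## D Proofs of Theorem 3 and Corollary 1

In this section $d,K\ge2$, the contexts are uniform on the sphere, the noise is standard Gaussian, and $T\ge d$. Considering only two arms shows that $w\ge\frac12\mathbb E|\langle\beta_1-\beta_2,e_1\rangle|\ge c/\sqrt d$.

Fix integers $1\le k\le d-1$ and $h\ge1$, and numbers $0<r\le\gamma\le1$. For $\omega=(\omega_1,\dots,\omega_h)$ with $\omega_s\in\{\pm1\}^k$, define
$$x(\omega)=\frac r{2\sqrt k}\sum_{s=1}^h2^{-s}\omega_s,\qquad\vartheta(\omega)=\Big(x(\omega),0,\dots,0,\sqrt{\gamma^2-\|x(\omega)\|^2}\Big)\in\mathbb R^d.$$
We have $\|x(\omega)\|\le r/2$, and the map $x\mapsto\vartheta$ is $2/\sqrt3$-Lipschitz on the ball of radius $\gamma/2$. In particular, $\|\vartheta(\omega)\|=\gamma$ and $\|\vartheta(\omega)-\gamma e_d\|\le r$.

**Lemma 6.** *Suppose that $q$ designated users, including user 1, have vector $\vartheta(\omega)$, and that the other vectors do not depend on $\omega$. For uniformly random $\omega$, every algorithm satisfies*
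$$\mathbb E_\omega R_1(T)\ge c_K\frac{\sqrt d}\gamma\cdot\frac kq\log\Big(1+\min\Big\{\frac{qnr^2}k,\ 4^h\Big\}\Big).$$

*Proof.* Let $\bar X_t$ be the conditional mean of the context played for user 1, given the history before round $t$. As a function of that history, it does not depend on $\omega$. The definition of $w$ gives $\|\bar X_t\|\le w$. With $\hat\vartheta_t=\gamma\bar X_t/w$, the conditional regret in round $t$ is

$$w\gamma-\langle\bar X_t,\vartheta\rangle\ge\frac w{2\gamma}\|\hat\vartheta_t-\vartheta\|^2.\tag{11}$$

Put $B=dk/(2qKr^2)$. Flipping one coordinate of $\omega_s$ changes the corresponding coordinate of $x$ by $\delta_s=r2^{-s}/\sqrt k$. It changes $\vartheta$ by a vector $z$ with $\|z\|^2\le4\delta_s^2/3$.

Any played context $X$ satisfies $\mathbb E\langle X,z\rangle^2\le K\|z\|^2/d$. By the chain rule, the KL divergence between the two laws of the history before round $t$ is at most
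$$\frac{q(t-1)K\|z\|^2}{2d}\le\frac{t-1}{3\cdot4^sB}.$$
If $t-1\le4^sB$, Pinsker's inequality bounds their total variation distance by $1/2$. The squared error in that coordinate, averaged over the two alternatives, is then at least $\delta_s^2/8$. Average over the other signs and sum over the $k$ coordinates to obtain
$$\mathbb E\|\hat\vartheta_t-\vartheta\|^2\ge r^24^{-s}/8.$$

For $t-1\le4^hB$, choose the smallest $s\ge1$ with $t-1\le4^sB$. Then $4^s\le4(B+t-1)/B$. Summing over these $t\le T$ gives
$$\sum_{t\le T}\mathbb E\|\hat\vartheta_t-\vartheta\|^2\ge\frac{r^2B}{32}\log\big(1+\min\{T/B,4^h\}\big).$$
Finally, $n\le2T/d$ implies $T/B\ge qnr^2/k$. Combine this with (11) and $w\ge c/\sqrt d$. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 2, since $\Lambda(n\gamma^2)\ge\Lambda(1)\ge\log2$ absorbs the additive one in the single-user bound.

For the lower bound, apply Lemma 6 to three families contained in $\mathcal P(m,\epsilon,\gamma)$. We omit the common factor $c_K\sqrt d/\gamma$.

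**Learning the group's vector.** Take $q=m$, $r=\gamma$, $k=d-1$ and $h$ large. Put the other users at the origin. Since $d-1\ge d/2$, the bound is at least $\Lambda(mn\gamma^2)/(2m)$. Membership is fixed in this family, so revealing it does not help.

**Learning a personal correction.** If $\epsilon>0$, take $q=1$, $r=\epsilon$, $k=d-1$ and $h$ large. Put all other users at $\gamma e_d$. The bound is at least $\Lambda(n\epsilon^2)/2$.

**Finding the group.** Take $q=1$ and $r=\gamma$, and put
$$\lambda=\lfloor\log_2(N/m)\rfloor\ge1,\qquad k=\min\{d-1,\lambda\},\qquad h=\lfloor\lambda/k\rfloor.$$
There are $2^{kh}\le N/m$ candidate vectors. Place $m-1$ of the other users at each candidate, and the remainder at the origin. Whichever candidate user 1 receives, she belongs to a cluster of size $m$.

Write $y=n\gamma^2$. Since $kh\ge\lambda/2$, the bound is at least $\min\{k\log(1+y/k),\ \lambda\log2\}$. If $k=d-1$, the first entry is at least $\Lambda(y)/2$. If $k=\lambda$, it is at least $\min\{y,\lambda\}\log2$. In both cases the bound is at least
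$$c\min\{\Lambda(y),\ \log(eN/m)\}.$$

The largest of the three bounds is at least their average, which is at least $c\min\{\Psi(m,\epsilon,\gamma),\Lambda(n\gamma^2)\}$. ∎

### Proof of Corollary 1

Let $\gamma=\|\theta_1\|$, which we may assume is positive. Every algorithm satisfies $R_1(T)\le2w\gamma T\le C_K\gamma T/\sqrt d$. Theorem 2 and $\Lambda(x)\le\sqrt{dx}$ also give, for AMLB,
$$R_1(T)\le C_K\Big(\frac{\sqrt d}\gamma\log\frac{eN}m+\sqrt{\frac{dT}m}\Big).$$
Using $\min\{a,b+c\}\le\sqrt{ab}+c$, we obtain
$$R_1(T)\le C_K\big(\sqrt{T\log(eN/m)}+\sqrt{dT/m}\big).$$
The same argument with $\mathcal C_1\le1+\Lambda(n\gamma^2)$ gives $R_1(T)\le C_K\sqrt{dT}$.

For the lower bound, put $D=\min\{d,\ d/m+\log(eN/m)\}$ and $\gamma^2=dD/T$. Since $1\le D\le d$ and $T\ge d^2$, Theorem 3 applies with $\epsilon=0$. We have $n\gamma^2\ge D$ and $mD\ge d$. Hence
$$\Lambda(n\gamma^2)\ge D\log2,\qquad\frac{\Lambda(mn\gamma^2)}m\ge\frac dm\log2.$$
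The minimax regret is therefore at least $c_K\sqrt d\,D/\gamma=c_K\sqrt{TD}$. ∎

### The example in Remark 3

Take $d=K=2$, $k=h=q=1$ and $r=\gamma=T^{-1/2}$ in Lemma 6. There are two candidates for $\theta_1$. For each candidate, choose a distinct point of $\mathbb B$ within distance $(NT)^{-\alpha}$ of it. Divide the other users evenly among the resulting four points.

User 1 then belongs to an inseparable cluster whose frequency tends to $1/4$ as $N\to\infty$. For any algorithm, Lemma 6 gives regret at least $c\sqrt T$ for one of the two candidates. In contrast, with confidence parameter $\delta=N^{-3}$, the bound stated in Theorem 2 of GSR tends to an absolute constant as $N\to\infty$, and its failure probability tends to zero. The two conclusions are incompatible for large fixed $T$.
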